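# The Price of Time Consistency: Tight Rates for Token-Level Optimization of a Reward Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing a language model against a learned reward model can lower its true quality. Huang et al. (2024) showed that χ²-regularization prevents this. If the reward model has mean squared error $1/n$, the regret is $O(\sqrt{C/n})$ against every policy with coverage coefficient $C$, whereas KL-regularization can suffer regret $\Omega(1/\log n)$. Their regularizer acts on whole responses. KL-regularization, like any per-token penalty, is *time-consistent*: the optimal continuation of a prefix depends only on the problem that remains. Can a time-consistent method match the χ² guarantee?

We show that it cannot, and we determine the price. Consider all time-consistent rules that turn a reference policy and a reward model into a policy, and that ignore constant shifts of the reward. For constant $C\ge4$ and responses of length at least $4\log n+16$, their minimax regret is
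$$\exp\big(-\Theta((\log n)^{1/3})\big).$$
The lower bound holds for a uniform reference policy on binary strings. The matching upper bound holds for every vocabulary and length. It comes from a new backward recursion that tracks a small moment of the density ratio together with the value.

## 1 Introduction

Reinforcement learning from human feedback usually has two stages. A reward model is fitted to comparisons between responses of a reference policy, and a new policy is optimized against that model. The second stage can exploit errors that the first stage had no chance to detect. This is known as *overoptimization* (Gao et al., 2023).

Huang et al. (2024) traced the problem to the regularizer. They proved that the KL penalty is too weak, and that a χ² penalty achieves *single-policy concentrability*: polynomial sample complexity against any comparator that the reference policy covers. They apply their algorithm χPO to token-level generation by treating a whole response as one action (their Appendix D), and they leave general MDPs open.

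This treatment gives up a useful property of KL. The KL-regularized problem satisfies a Bellman equation, so its solution after a prefix is the solution for that prefix viewed as a new prompt. This property underlies token-level views of preference optimization and value-guided decoding (Rafailov et al., 2024; Mudgal et al., 2024). The χ²-regularized solution lacks it. There are two possible explanations.

- The loss may be particular to χ². A better per-token penalty, or a richer form of dynamic programming, might be equally robust.
- The loss may be necessary for any polynomial rate. In that case one would like to know whether a time-consistent method can improve on KL at all.

### 1.1 Contributions

We study *planners*, which map a reference policy and a reward model to a policy. We require time consistency and invariance to adding a constant to the reward. The latter is natural because preferences do not identify this constant. We impose no convexity, continuity or computational restriction.

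| Planner | Accuracy $n$ needed for regret $\varepsilon$ | Regret for constant $C$ |
|---|---|---|
| Sequence-level χ² (Huang et al., 2024) | $O(C/\varepsilon^2)$ | $O(n^{-1/2})$ |
| **Best time-consistent, shift-invariant planner** | $\exp\big(\Theta(\log^2(C/\varepsilon)\log(1/\varepsilon))\big)$ | $\exp(-\Theta((\log n)^{1/3}))$ |
| KL (Huang et al., 2024, Proposition A.1) | $\exp(\Omega(1/\varepsilon))$ | $\Omega(1/\log n)$ |

The middle row is our result. Its lower bound (Theorem 3.1) assumes that $\varepsilon$ is small, $4\le C\le\exp(\varepsilon^{-1/100})$, and responses have length at least $4\log n+16$. Its upper bound (Theorem 3.2) needs no restriction on length or coverage.

> *For shift-invariant planners on long responses, time consistency rules out every polynomial rate, but allows rates far faster than that of KL.*

We prove two further results. A critic that stores only two numbers per prefix attains the same upper bound with $C$ replaced by $CH$, where $H$ is the response length (Theorem B.1). Without shift invariance, a weaker but still superpolynomial lower bound holds (Proposition B.2).

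**Technical highlights.** The lower bound scores an arbitrary planner by the KL-regularized objective at all temperatures at once. Two ways of joining problems give linear inequalities between these scores. The inequalities force the planner to accumulate KL divergence of order $\log^2(C/\varepsilon)$ per doubling of the temperature, on average. The upper bound rests on a concavity property of a pessimistic moment of the reward. This property lets a single next-token distribution serve every reward threshold that an earlier token might have cared about.

### 1.2 Paper Organization

Section 2 defines the model and Section 3 states the main results. Section 4 gives intuition, Section 5 outlines the analysis, and Section 6 concludes. Related work and additional results are in Appendices A and B. Appendices C–F contain complete proofs.

**Notation.** Logarithms are natural unless a base is shown. We write $x_+=\max\{x,0\}$, and $\lesssim$ hides absolute constants. Norms $\|\cdot\|_q$ are taken under the reference policy of the problem at hand.

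## 2 Background

### 2.1 Alignment with a Reward Model

We fix a prompt and omit it. A *problem* of length $h$ is a pair $(\mu,r)$. Here $\mu$ is a reference policy with full support on $\mathcal V^h$, for a finite vocabulary $\mathcal V$, and $r:\mathcal V^h\to\mathbb R$ satisfies $\max r-\min r\le1$. A policy $\pi$ has density ratio $W=\pi/\mu$ and coverage coefficient $\mathcal C^\pi=\mathbb E_\pi W=\|W\|_2^2$.

A *planner* $\mathsf P$ assigns a policy $\mathsf P(\mu,r)$ to every problem. Its worst-case regret is
$$\mathrm{Reg}(\mathsf P;n,C,H)=\sup\big\{\mathbb E_{\pi^\star}r^\star-\mathbb E_{\mathsf P(\mu,\hat r)}r^\star\big\}.$$
The supremum ranges over reference policies of length $H$, rewards $\hat r,r^\star$ with values in $[0,1]$, and comparators $\pi^\star$, subject to
$$\mathrm{Var}_\mu(\hat r-r^\star)\le1/n,\qquad \mathcal C^{\pi^\star}\le C.$$
The planner may be tuned to $(n,C,H)$.

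The parameter $n\ge1$ is an effective sample size. Suppose that $r^\star$ lies in a finite class $\mathcal R$ of $[0,1]$-valued rewards. Maximum likelihood on $n'$ Bradley–Terry comparisons from $\mu$ then gives $\mathrm{Var}_\mu(\hat r-r^\star)\lesssim\log(|\mathcal R|/p)/n'$ with probability $1-p$ (Huang et al., 2024). Sequence-level χ²-regularization has regret $O(\sqrt{C/n})$ (Huang et al., 2024, 2025).

### 2.2 Time Consistency

A prefix $s$ defines a subproblem $(\mu_s,r_s)$, where $\mu_s=\mu(\cdot\mid s)$ and $r_s(y)=r(sy)$.

**Definition 2.1.** A planner is *time-consistent* if
$$\mathsf P(\mu,r)(\cdot\mid s)=\mathsf P(\mu_s,r_s)$$
for every prefix $s$ that it generates with positive probability. It is *shift-invariant* if $\mathsf P(\mu,r+c)=\mathsf P(\mu,r)$ for all $c\in\mathbb R$.

For example, consider an objective
$$\mathbb E_\pi\Big[r(y)-\sum_{h=1}^H\Omega_h\big(\pi(\cdot\mid y_{<h}),\mu(\cdot\mid y_{<h})\big)\Big]$$
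with arbitrary penalties $\Omega_h$ on next-token distributions. If it is solved by backward induction with a fixed tie-breaking rule, the resulting planner has both properties. This covers KL, per-token χ², and per-token trust regions, with any schedule of coefficients. The definition also allows much more, since the next-token distribution may be any function of $\mu_s$ and of all reward differences below $s$.

## 3 The Price of Time Consistency

### 3.1 The Lower Bound

**Theorem 3.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $4\le C\le\exp(\varepsilon^{-1/100})$ and $H\ge4\log n+16$. If a time-consistent, shift-invariant planner has $\mathrm{Reg}(\mathsf P;n,C,H)\le\varepsilon$, then*
$$\log n\ge c\,\log^2(C/\varepsilon)\log(1/\varepsilon).$$
*This holds even if the guarantee is required only when $\mu$ is uniform on $\{0,1\}^H$ and $\mu(\hat r\ne r^\star)\le1/(4n)$.*

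The last sentence gives a lower bound for preference data. Suppose $n$ violates the displayed inequality. Take a pair $(\hat r,r^\star)$ of this form on which the planner fails, and let $\mathcal R=\{\hat r,r^\star\}$. With probability at least $1/2$, the two rewards agree on all $2n$ responses in a dataset of $n$ comparisons. So maximum likelihood with fair tie-breaking, followed by the planner, has regret above $\varepsilon$ with probability at least $1/4$.

### 3.2 An Optimal Planner

Fix $\varepsilon\in(0,1/2]$ and $C\ge1$, and set
$$\beta=\varepsilon/\sqrt C,\qquad m=1+\lceil4\log^2(5/\beta^2)\rceil,\qquad\theta=1/(2m).$$
For its continuation policy $\pi_s$ at a prefix $s$, the planner tracks
$$V_s=\mathbb E_{\pi_s}r_s,\qquad M_s=\mathbb E_{\pi_s}(\pi_s/\mu_s)^\theta.$$
Write $\mu_a=\mu(a\mid s)$, $V_a=V_{sa}$ and $M_a=M_{sa}$. Choosing the next-token distribution $p$ at $s$ gives
$$V(p)=\sum_ap_aV_a,\qquad M(p)=\sum_ap_a^{1+\theta}\mu_a^{-\theta}M_a.\tag{1}$$
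For a threshold $u\in\mathbb R$, define the *pessimistic profile*
$$\Psi_s(u)=2\sqrt\varepsilon\,\min_{\|g\|_2\le\beta}\big\|(r_s-\varepsilon-g-u)_+\big\|_m^{1/2}.\tag{2}$$
The profile is positive exactly when $u<\tau_s$, where $\tau_s$ solves $\|(r_s-\varepsilon-\tau_s)_+\|_2=\beta$.

**Algorithm 1.** At each complete response $y$, set $(V_y,M_y)=(r(y),1)$. Then process the prefixes $s$ from longest to shortest:

1. Let $\pi(\cdot\mid s)$ be the distribution $p$ that minimizes $M(p)$ subject to
$$V(p)-u\ge M(p)\,\Psi_s(u)\quad\text{for all }u<\tau_s.\tag{3}$$
2. Set $(V_s,M_s)=(V(p),M(p))$.

We prove that (3) is always feasible. The feasible set is compact and convex and $M$ is strictly convex, so the minimizer is unique. It depends only on the subproblem, and a shift of $r$ merely shifts $V$, $u$ and $\tau$. Hence the planner is time-consistent and shift-invariant.

### 3.3 Theoretical Guarantees

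**Theorem 3.2.** *There is an absolute constant $c'$ such that, for all $\varepsilon\in(0,1/2]$, $C\ge1$ and $H\ge1$, Algorithm 1 has $\mathrm{Reg}(\mathsf P;n,C,H)\le7\varepsilon$ whenever*
$$\log n\ge c'\log^2(C/\varepsilon)\log(1/\varepsilon).$$

The theorem extends to a distribution over prompts, with the error and coverage constraints imposed on average (Appendix E).

**Corollary 3.3.** *Let $n$ be sufficiently large, $4\le C\le\exp((\log n)^{1/3})$ and $H\ge4\log n+16$. Over time-consistent, shift-invariant planners,*
$$\inf_{\mathsf P}\mathrm{Reg}(\mathsf P;n,C,H)=\exp\big(-\Theta((\log n)^{1/3})\big).$$

**Proof.** Put $\varepsilon=\exp(-\kappa(\log n)^{1/3})$. Theorem 3.1 excludes regret $\varepsilon$ when $\kappa$ is a large constant. Theorem 3.2 gives regret $7\varepsilon$ when $\kappa$ is a small constant. ∎

## 4 Understanding the Rate

This section is intuition and is not used in the proofs.

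**What χ² remembers.** Let $\chi^2(p\|q)=\sum_ap_a^2/q_a-1$, and let $W(s)$ be the density ratio of a prefix. Telescoping gives
$$\mathcal C^\pi-1=\sum_{h=1}^H\mathbb E_\pi\Big[W(y_{<h})\,\chi^2\big(\pi(\cdot\mid y_{<h})\,\|\,\mu(\cdot\mid y_{<h})\big)\Big].$$
So the sequence-level penalty is a per-token penalty whose coefficient grows with the deviation already made. This one number, passed forward, suffices for the rate $n^{-1/2}$. Theorem 3.1 shows that a shift-invariant planner cannot make up for its absence with information passed backward.

**Why forgetting is costly.** A planner at a prefix does not know which alternatives were passed over to reach it. The prefix might have been worth entering only for a few excellent completions. To be safe, the planner must nearly match any reward level whose reference probability is at least $2^{-L}$, where $L\approx\log_2(C/\varepsilon)$. This obligation is renewed at every prefix, so deviations accumulate.

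**Where the cube comes from.** A planner can slow the accumulation by letting its effective KL temperature vary. But the relevant comparators have log density ratios spread over a window of width $L$, so they respond differently to a change of temperature. Serving all of them with one policy costs about $L^2$ nats each time the temperature doubles. There are about $\log(1/\varepsilon)$ doublings, which gives $\log n\approx L^2\log(1/\varepsilon)$.

## 5 Analysis: Proof Sketch

**Lower bound.** Let $A(T,d)$ be the largest value of $T\cdot\mathrm{KL}-\text{value}$ that the planner incurs when a $2^{-d}$ fraction of responses have nonnegative reward. This function is convex in $T$. A regret guarantee bounds its slope by about $\log n$.

Placing a problem next to a poor alternative shows that $A$ increases by $\Omega(T)$ per unit of $d$. Placing two problems side by side forces one policy to serve both. This shows that the slopes of $A(\cdot,d)$ and $A(\cdot,d')$ nearly agree unless $A$ is strongly curved. The two facts conflict unless the total curvature is $\Omega(L^2\log(1/\varepsilon))$.

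**Upper bound.** For each single threshold $u$, an explicit distribution satisfies (3). If $\Psi_s$ is concave, the minimax theorem produces one distribution that satisfies (3) for all $u$.

Concavity comes from the pessimistic perturbation $g$ in (2). It limits the second moment of an associated density ratio to $4/\beta^2$, and this suffices once $m\gtrsim\log^2(1/\beta)$. At the root, large thresholds in (3) control the bias. A small threshold bounds $M$, which controls overoptimization.

## 6 Discussion

We have determined the cost of time consistency for shift-invariant planners, up to constants in the exponent. In particular, the guarantee of χPO cannot be recovered by exactly optimizing any additive per-token penalty of the form in Section 2.2.

The lower bound concerns planners that receive one reward model. It does not cover methods that return to the data to build a confidence set, normalize rewards separately for each prompt, or share a random seed across tokens. The upper bounds are statistical, since the recursions run over the full prefix tree.

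Three questions remain open: the exact rate without shift invariance, the exact rate for short responses, and whether the two-number critic of Appendix B can be learned with function approximation.

# Part I: Additional Results

## A Additional Related Work

**Regularization and overoptimization.** The closest result is Proposition A.1 of Huang et al. (2024), a lower bound for KL-regularization with or without a supervised term. We borrow its device of hiding reward error on responses that the data miss. Our regret criterion is essentially that of Huang et al. (2025), who study it without time consistency. Sriraman and Block (2026) study a win-rate analogue. Kwa et al. (2024) show that KL fails under heavy-tailed errors.

**Local and global penalties.** Laidlaw et al. (2025) give theoretical and experimental evidence that χ²-regularization of occupancy measures is more effective than regularization of action distributions. Theorem 3.1 is in the same spirit, but it covers all time-consistent, shift-invariant planners and has a matching upper bound. In rare-event sampling, Yang et al. (2026, Appendix I.3) use an identity like the one in Section 4 and drop the prefix weights for stability.

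**Time consistency.** The subject goes back to Strotz (1955). Kupper and Schachermayer (2009) show that the entropic risk measure is the only law-invariant, time-consistent and relevant dynamic risk measure. Iancu et al. (2015) quantify how well nested risk measures approximate static ones. These works require consistency of a scalar *evaluation*. We require only consistency of the *policy*, which leaves room to improve on KL.

Backward recursions with an auxiliary value function appear in mean-variance control (Basak and Chabakauri, 2010; Björk and Murgoci, 2014). The power-law tilt in Lemma C.1 has the form familiar from α-divergence regularization (Wang et al., 2023).

## B Two Further Guarantees

Algorithm 1 uses the whole reward distribution below a prefix. The following variant uses only the children's numbers $(\mu_a,V_a,M_a)$.

**Algorithm 2.** Set $\beta=\varepsilon^2/(CH)$, $m=\lceil8\log^2(1/\beta)\rceil$, $\theta=1/(2m)$, $c_0=1$ and $c_1=\beta^{1/m}$. At each prefix, define
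$$S(t)=\sum_a\mu_a\Big(\frac{(V_a-t)_+}{\varepsilon M_a^2}\Big)^m,$$
and let $t_0<t_1$ be the unique solutions of $S(t_0)=1$ and $S(t_1)=\beta$. Run Algorithm 1 with (3) replaced by the two convex constraints
$$V(p)\ge t_i+\varepsilon c_iM(p)^2,\qquad i=0,1.\tag{4}$$

**Theorem B.1.** *Let $\varepsilon\in(0,1/2]$ and $C,H\ge1$. Algorithm 2 is well defined, time-consistent and shift-invariant. It has $\mathrm{Reg}(\mathsf P;n,C,H)\le7\varepsilon$ whenever $\log n\ge c'\log^2(CH/\varepsilon)\log(1/\varepsilon)$, for an absolute constant $c'$.*

This matches Theorem 3.1 when $H$ is at most polynomial in $C/\varepsilon$. The next result shows that dropping shift invariance does not restore polynomial rates.

**Proposition B.2.** *Let $0<\varepsilon\le2^{-12}$, $C\ge4$, $L=\lfloor\log_2(C/(4\varepsilon))\rfloor$, $j=\lfloor\frac16\log_2(1/\varepsilon)\rfloor-1$ and $H\ge jL+1$. If a time-consistent planner has $\mathrm{Reg}(\mathsf P;n,C,H)\le\varepsilon$, then $n>2^{jL}$.*

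# Part II: Proofs

## C Preliminaries

We use the following case of the minimax theorem of Sion (1958). Let $P$ be a finite-dimensional simplex and $I$ a real interval. If $f:P\times I\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then $\max_P\inf_If=\inf_I\max_Pf$.

Given the children's numbers at a prefix, define
$$\Lambda(u)=\Big(\sum_a\mu_a\big((V_a-u)_+/M_a\big)^{2m}\Big)^{1/(2m)}.$$

**Lemma C.1 (Selection).** *Suppose that $\Psi$ is positive and concave on $(-\infty,\tau)$, and that $\Psi\le\Lambda$ there. Then some $p$ satisfies $V(p)-u\ge M(p)\Psi(u)$ for all $u<\tau$.*

**Proof.** Fix $u<\tau$ and let
$$p_a=\mu_a\Big(\frac{(V_a-u)_+}{M_a\Lambda(u)}\Big)^{2m}.$$
This is a probability vector. On its support, $(p_a/\mu_a)^\theta M_a=(V_a-u)/\Lambda(u)$. By (1), $V(p)-u=M(p)\Lambda(u)\ge M(p)\Psi(u)$.

The function $V(p)-u-M(p)\Psi(u)$ is continuous, concave in $p$ and convex in $u$. Sion's theorem now gives the claim. ∎

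**Lemma C.2 (Regret).** *Let $\pi$ have density ratio $W$, and let $\mathcal C^{\pi^\star}\le C$ and $\mathrm{Var}_\mu(\hat r-r^\star)\le1/n$. Suppose that*
$$\mathbb E_{\pi^\star}\hat r-\mathbb E_\pi\hat r\le2\varepsilon,\qquad\mathbb E_\pi W^{1/(2m)}\le\frac{3}{2\sqrt\varepsilon},\qquad n\ge\frac{\max\{C,\varepsilon^{-3m}\}}{\varepsilon^2}.$$
*Then $\mathbb E_{\pi^\star}r^\star-\mathbb E_\pi r^\star\le7\varepsilon$.*

**Proof.** Let $\zeta=\hat r-r^\star-\mathbb E_\mu(\hat r-r^\star)$, so that $|\zeta|\le2$ and $\|\zeta\|_2^2\le1/n$. Put $B=\varepsilon^{-3m}$. Markov's inequality gives $\pi(W>B)\le3\varepsilon/2$. Also, $\mathbb E_\mu[W^2\mathbf 1\{W\le B\}]\le B$. By Cauchy–Schwarz, the regret is at most
$$2\varepsilon-\mathbb E_{\pi^\star}\zeta+\mathbb E_\pi\zeta\le2\varepsilon+\sqrt{C/n}+\sqrt{B/n}+3\varepsilon\le7\varepsilon.\qquad∎$$

## D Proof of Theorem 3.1

All reference policies in this section are uniform on binary strings. Fix a time-consistent, shift-invariant planner with regret at most $\varepsilon$. For a reward $r$ on $\{0,1\}^h$, write
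$$\pi_r=\mathsf P(\mu,r),\qquad V(r)=\mathbb E_{\pi_r}r,\qquad D(r)=\mathrm{KL}(\pi_r\|\mu).$$
Let $(r,r')$ denote the reward of length $h+1$ that equals $r$ after token 0 and $r'$ after token 1.

The regret guarantee holds at every length $h\le H$. To see this, prepend $H-h$ tokens that the rewards ignore and that the comparator samples uniformly. By time consistency, the planner's last $h$ tokens have law $\pi_r$.

Set
$$\delta=\sqrt\varepsilon,\qquad L=\lfloor\log_2(C/(4\varepsilon))\rfloor,\qquad K=\log(4n)+1,$$
$$H_0=\lceil4(K+1)\rceil,\qquad\rho=\frac1{6H_0^2},\qquad T_*=\frac{\rho}{K+3}.$$
Then $H_0+1\le H$. It suffices to prove $K\gtrsim L^2\log(1/\varepsilon)$.

This is immediate if $K>L^3$, so assume $K\le L^3$. Since $L\lesssim\varepsilon^{-1/100}$, we have $K\lesssim\varepsilon^{-3/100}$. For small $\varepsilon_0$, it follows that
$$\varepsilon\le\frac1{6H_0},\qquad\log\frac{T_*}{\delta K^2}\ge\frac12\log\frac1\varepsilon-5\log K-O(1)\ge\frac14\log\frac1\varepsilon\ge16.\tag{5}$$

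### D.1 Two Consequences of Low Regret

**Lemma D.1.** *If $r:\{0,1\}^h\to[0,1]$, $h<H$ and $\mu(r\ge t)\ge2^{-L}$, then $V(r)\ge t-\delta$. This does not require shift invariance.*

**Proof.** Let $\hat r=r^\star=(r,r')$, where $r'$ is the constant $V(r)$. By time consistency, the planner earns exactly $V(r)$.

Let the comparator spread mass $\delta$ uniformly on $\{0\}\times\{r\ge t\}$, and mass $1-\delta$ uniformly on the strings that start with 1. Its coverage is at most $\delta^22^{L+1}+2\le C/2+2\le C$. Its advantage over the planner is at least $\delta(t-V(r))$, and this must be at most $\varepsilon=\delta^2$. ∎

**Lemma D.2.** *If $r$ has length $h\le H_0$ and $\|r\|_\infty\le b:=1/(6H_0)$, then $D(r)\le K$.*

**Proof.** Let $E=\{\pi_r/\mu>4n\}$, so that $\mu(E)\le\pi_r(E)/(4n)$. Take $\hat r=r+\frac12$, $r^\star=\hat r\,\mathbf 1_{E^c}$ and $\pi^\star=\mu$. The guarantee gives
$$\varepsilon\ge(\tfrac12-b)(1-\mu(E))-(\tfrac12+b)(1-\pi_r(E))\ge\tfrac38\pi_r(E)-2b.$$
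By (5), $\pi_r(E)\le8b$. Since $\pi_r/\mu\le2^h$, we get $D(r)\le\log(4n)+8bH_0\log2\le K$. ∎

### D.2 Dilution and Merging

For $T\ge0$, let $U_T(r)=V(r)-TD(r)$. Shift invariance gives $U_T(r+c)=U_T(r)+c$.

Let $p$ be the planner's first-token distribution on $(r,r')$. For $T>0$, time consistency, the chain rule for KL and the Gibbs variational inequality give
$$U_T((r,r'))=p_0U_T(r)+p_1U_T(r')-T\,\mathrm{KL}(p\|\mathrm{unif})\le T\log\frac{e^{U_T(r)/T}+e^{U_T(r')/T}}2.\tag{6}$$

For integers $0\le h\le H_0$ and $0\le d\le L$, define
$$\mathcal F_h(d)=\{r:\{0,1\}^h\to[-h\rho,h\rho]\ :\ \mu(r\ge0)\ge2^{-d}\},\qquad A_h(T,d)=\sup_{r\in\mathcal F_h(d)}\{-U_T(r)\}.$$
The class contains $r=0$. Lemma D.1 (applied to $r+\frac12$) and Lemma D.2 show that its members have $V(r)\ge-\delta$ and $0\le D(r)\le K$. Thus $A_h(\cdot,d)$ is convex with slopes in $[0,K]$, and
$$0\le A_h(T,d)\le(K+1)T\qquad\text{for }T\ge\delta.\tag{7}$$

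**Lemma D.3.** *Let $h<H_0$, $d,d'<L$, $T\in[\delta,T_*]$ and $0\le x\le T$. Then*
$$A_{h+1}(T,d+1)\ge A_h(T,d)+T/2,$$
$$A_{h+1}(T+x,d+1)+A_{h+1}(T-x,d'+1)\ge A_h(T,d)+A_h(T,d').$$

**Proof.** Take $r\in\mathcal F_h(d)$ and $r'\in\mathcal F_h(d')$, and put $z=-U_T(r)$ and $z'=-U_T(r')$. Since the zero reward is available, it suffices to consider $z,z'\ge0$. By (7), $z,z'\le(K+1)T$.

*Dilution.* Let $q=(r,r'')$, where $r''$ is the constant $-z-2T$. Since $z+2T\le\rho$, we have $q\in\mathcal F_{h+1}(d+1)$. Also $U_T(r'')\le-z-2T$. By (6),
$$U_T(q)\le-z+T\log\frac{1+e^{-2}}2\le-z-T/2.$$

*Merging.* Let $q=(r+z,r'+z')$. By (6), $U_T(q)\le0$. Since $|z-z'|\le\rho$, we have $q-z\in\mathcal F_{h+1}(d+1)$ and $q-z'\in\mathcal F_{h+1}(d'+1)$. The map $T\mapsto U_T(q)$ is affine, so
$$-U_{T+x}(q-z)-U_{T-x}(q-z')=z+z'-2U_T(q)\ge z+z'.$$

Taking suprema over $r$ and $r'$ proves both claims. ∎

### D.3 Averaging over Lengths and Temperatures

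Let $A=H_0^{-1}\sum_{h=1}^{H_0}A_h$ and $\Delta(T,d)=A(T,d)-A(T,d-1)$. For $T\ge\delta$, (7) gives
$$H_0^{-1}\sum_{h=0}^{H_0-1}A_h\ge A-\frac{(K+1)T}{H_0}\ge A-\frac T4.$$
Average Lemma D.3 over $h$. For $T\in[\delta,T_*]$ and $1\le d,d'\le L$, we obtain $\Delta(T,d)\ge T/4$ and
$$A(T+x,d)+A(T-x,d')\ge A(T,d-1)+A(T,d'-1)-T/2.$$
The right side is at least $A(T,d)+A(T,d')-2\Delta(T,d)-2\Delta(T,d')$.

Let $A'$ be the right derivative in $T$, and take $x=\xi T$ with $\xi\in(0,1/2]$. Convexity gives
$$A'((1-\xi)T,d')-A'((1+\xi)T,d)\le\frac{2(\Delta(T,d)+\Delta(T,d'))}{\xi T}.\tag{8}$$

We integrate (8) over $[\delta,T_*]$ against $\omega(T)\,dT/T$, where $\omega(T)=\min\{1,\sqrt{T/\delta}/K\}$. Define
$$Z=\int_\delta^{T_*}\omega(T)\frac{dT}T,\qquad\alpha(d)=\frac1Z\int_\delta^{T_*}\frac{A(T,d)}T\,\omega(T)\frac{dT}T,\qquad k=\frac KZ.$$
Since $\omega=1$ above $\delta K^2$, (5) gives $Z\ge\frac14\log(1/\varepsilon)\ge16$. Also $0\le\alpha\le K+1$, and the increments $\bar\Delta(d)=\alpha(d)-\alpha(d-1)$ are at least $1/4$.

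Fix $d<d'$ and let $G(T)=A(T,d')-A(T,d)\ge0$. Any nondecreasing $f$ with values in $[0,K]$ satisfies
$$\int_0^\infty\big(f(\lambda T)-f(T)\big)\frac{dT}T\le K\log\lambda\qquad(\lambda\ge1).$$
Since $\omega\le1$, replacing the left side of (8) by $G'(T)$ increases its integral by at most $K\log\frac{1+\xi}{1-\xi}\le3\xi K$.

Next, integrate by parts, using $T\omega'\le\omega/2$ and $\omega(\delta)=1/K$:
$$\int_\delta^{T_*}G'\omega\frac{dT}T=\Big[\frac{G\omega}T\Big]_\delta^{T_*}+\int_\delta^{T_*}\frac{G\,(\omega-T\omega')}{T^2}\,dT\ge-2+\frac Z2\big(\alpha(d')-\alpha(d)\big).$$
Combining these estimates with $4/Z\le1/4$ yields
$$\alpha(d')-\alpha(d)\le\frac14+6\xi k+\frac{4(\bar\Delta(d)+\bar\Delta(d'))}\xi.\tag{9}$$

### D.4 Conclusion

Let $N=\lfloor L/2\rfloor$, and put $g_i=\alpha(N+i)-\alpha(N-i)$ for $0\le i\le N$. This sequence is increasing, and $i/2\le g_i\le K+1$.

For $1\le i<N$, apply (9) with $d=N-i$ and $d'=N+i+1$. The left side is at least $g_i+1/4$, and $\bar\Delta(d)+\bar\Delta(d')=g_{i+1}-g_i$. Therefore
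$$g_i\le6\xi k+4(g_{i+1}-g_i)/\xi.$$
Choosing $\xi=\min\{1/2,\,g_i/(12k)\}$ gives
$$g_{i+1}-g_i\ge\min\Big\{\frac{g_i}{16},\frac{g_i^2}{96k}\Big\}.$$
So for any $b>0$, at most $17+96k/b$ of these indices have $g_i\in[b,2b)$.

At least $(N-1)/2$ indices satisfy $N/2\le i<N$, and each has $g_i\in[N/4,K+1]$. Summing over $b=N/4,\,N/2,\,N,\dots$ gives
$$\frac{N-1}2\le17\big(1+\log_2(K+1)\big)+\frac{768k}N.$$
Since $K\le L^3$, the first term on the right is $O(\log L)$. For small $\varepsilon_0$, $L$ is large, so $k\gtrsim L^2$. Hence $K=kZ\gtrsim L^2\log(1/\varepsilon)$. ∎

## E Proof of Theorem 3.2

**Lemma E.1 (Concavity).** *With the parameters of Section 3.2, $\Psi_s$ is concave on $(-\infty,\tau_s)$.*

**Proof.** Drop the subscript $s$. Fix $u<\tau$, let $g$ attain the minimum in (2), and put
$$X=(r-\varepsilon-g-u)_+,\qquad E_j=\mathbb E_\mu X^j,\qquad w=X^{m-1}/E_{m-1}.$$
As a function of $g$, $E_m$ has the nonzero gradient $-mX^{m-1}$ in $L^2(\mu)$. First-order optimality on the ball gives $g=\beta w/\|w\|_2$.

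*Step 1: $\|w\|_2\le2/\beta$.* This is clear if $w$ is constant. Otherwise, let $y_1$ maximize $w$ and let $y_0$ minimize it. Then $X(y_1)>X(y_0)$, so $r(y_1)-g(y_1)>r(y_0)-g(y_0)$. Hence
$$\max g\le1+\min g\le1+\beta.$$
Since $\mathbb E_\mu w=1$, we have $\max w\ge\|w\|_2^2$. Thus $\beta\|w\|_2\le\max g\le2$.

*Step 2: a reverse moment inequality.* Let $\nu=1/(m-1)$ and $\ell=\log(5/\beta^2)$, and let $q$ be the distribution with density $w$ relative to $\mu$. By Step 1,
$$\mathbb E_q\cosh(\log w)\le\frac{\|w\|_2^2+1}2\le\cosh\ell.$$
Because $\nu\le1$, $\cosh(\nu z)$ is an increasing concave function of $\cosh z$. Indeed, its derivative $\nu\sinh(\nu z)/\sinh z$ is nonincreasing for $z>0$. The AM–GM and Jensen inequalities give
$$\frac{E_mE_{m-2}}{E_{m-1}^2}=\mathbb E_qw^\nu\cdot\mathbb E_qw^{-\nu}\le\big(\mathbb E_q\cosh(\nu\log w)\big)^2\le\cosh^2(\nu\ell).$$
Our choice of $m$ ensures $\nu\ell^2\le1/4$ and $\nu\ell\le1$. Therefore
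$$\frac{E_mE_{m-2}}{E_{m-1}^2}<1+2\nu^2\ell^2\le1+\frac\nu2=\frac{m-1/2}{m-1}.\tag{10}$$

*Step 3: concavity.* Keep $g$ fixed and define $F(v)=2\sqrt\varepsilon\,\|(r-\varepsilon-g-v)_+\|_m^{1/2}$. Then $F\ge\Psi$ and $F(u)=\Psi(u)$. Since $m\ge3$, $F$ is twice continuously differentiable near $u$. Differentiation and (10) give
$$\frac{F''(u)}{F(u)}=\frac{(m-1)E_mE_{m-2}-(m-\frac12)E_{m-1}^2}{2E_m^2}<0.$$
The function $\Psi$ is continuous. If it were not concave, then $\Psi$ minus some chord would have an interior minimum at a point $u$. The corresponding $F$ minus the same chord would have a local minimum at $u$. This contradicts $F''(u)<0$. ∎

**Feasibility.** We show by backward induction that
$$V_s-u\ge M_s\Psi_s(u)\quad\text{for all }u<\tau_s.\tag{11}$$
At a complete response, $\Psi_s(u)=2\sqrt{\varepsilon(r(s)-\varepsilon-\beta-u)}\le r(s)-u$ by AM–GM.

Suppose (11) holds at the children of $s$. Then $(V_a-u)_+/M_a\ge\Psi_{sa}(u)$ for every real $u$. The children's minimizers in (2) together form a perturbation of norm at most $\beta$ under $\mu_s$. Hence
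$$\Psi_s(u)^{2m}\le\sum_a\mu_a\Psi_{sa}(u)^{2m}\le\Lambda(u)^{2m}.$$
Lemmas E.1 and C.1 show that (3) is feasible, so (11) holds at $s$.

**Regret.** Apply (11) at the root, with $r=\hat r$. It implies $V\ge\tau$. By Cauchy–Schwarz and the definition of $\tau$,
$$\mathbb E_{\pi^\star}\hat r\le\tau+\varepsilon+\mathbb E_{\pi^\star}(\hat r-\varepsilon-\tau)_+\le V+\varepsilon+\beta\sqrt{\mathcal C^{\pi^\star}}\le V+2\varepsilon.$$

At $u=-2$, every admissible $g$ satisfies $\|(\hat r-\varepsilon-g+2)_+\|_m\ge2-\varepsilon-\beta\ge1$. Thus $\Psi(-2)\ge2\sqrt\varepsilon$, and (11) gives $M\le3/(2\sqrt\varepsilon)$.

Lemma C.2 now applies once $\log n\ge\log C+(3m+2)\log(1/\varepsilon)$. Since $m\lesssim\log^2(C/\varepsilon)$, the theorem follows. ∎

**Multiple prompts.** For a prompt with coverage $C_x$ and error variance $v_x$, the same calculation bounds the regret by
$$4\varepsilon+\beta\sqrt{C_x}+\sqrt{C_xv_x}+\sqrt{\varepsilon^{-3m}v_x}.$$
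This is concave in $(C_x,v_x)$, so Jensen's inequality gives the extension stated after Theorem 3.2.

## F Proofs for Appendix B

### F.1 Proof of Theorem B.1

**Feasibility.** Let
$$\mathcal K=\{(v,M):M>0,\ v\ge t_i+\varepsilon c_iM^2\text{ for }i=0,1\},\qquad\Psi(u)=\inf_{(v,M)\in\mathcal K}\frac{v-u}M\quad(u<t_1).$$
The function $\Psi$ is concave, as an infimum of affine functions. By AM–GM,
$$\Psi(u)\ge2\sqrt{\varepsilon c_i(t_i-u)}\quad\text{for }u<t_i.\tag{12}$$
It suffices to prove $\Psi\le\Lambda$. Indeed, take $p$ from Lemma C.1 and use (12) at $u=t_i-\varepsilon c_iM(p)^2$. This gives exactly (4).

Fix $u<t_1$. Let $\bar v>t_1$ solve $\bar v-t_1=c_1(\bar v-t_0)$. Let $v^*$ be the point of $[2t_0-u,\,2t_1-u]$ closest to $\bar v$, and note that $v^*>t_1$. Let $M^*$ be the largest number with $(v^*,M^*)\in\mathcal K$. Constraint 0 is tight at this point if $v^*\ge\bar v$, and constraint 1 is tight if $v^*\le\bar v$.

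For $v>u$, put $f_i(v)=(v-t_i)_+^m/(v-u)^{2m}$. If $u<t_i$, this function is unimodal with mode $2t_i-u$.

*Claim.* There are $\lambda_0,\lambda_1\ge0$, not both zero, such that $f=\lambda_0f_0+\lambda_1f_1$ is maximized at $v^*$. Moreover, $\lambda_i>0$ only if $u<t_i$ and constraint $i$ is tight.

If $\bar v\le2t_0-u$, take $\lambda=(1,0)$. If $\bar v\ge2t_1-u$, take $\lambda=(0,1)$.

In the remaining case, $v^*=\bar v$ and both constraints are tight. Put $b_i=t_i-u$ and $\eta=1-c_1\le\log(1/\beta)/m\le1/8$. Then
$$b_1-b_0=\eta(\bar v-t_0),\qquad b_0>t_0+\bar v-2t_1=(1-2\eta)(\bar v-t_0)>0.$$
So $b_1/b_0-1\le2\eta\le(2m)^{-1/2}$. In the variable $z=1/(v-u)$,
$$f_i=(4b_i)^{-m}\big(1-(2b_iz-1)^2\big)_+^m.$$
Between the two modes, $|2b_iz-1|\le(2m)^{-1/2}$. The function $(1-y^2)^m$ is concave for $y^2\le1/(2m-1)$, so both $f_i$ are concave in $z$ on this interval. Their derivatives at $v^*$ have opposite signs. Choose positive $\lambda_i$ that make $v^*$ stationary for $f$. Then $v^*$ maximizes $f$ between the modes. Outside that interval both $f_i$ are nonincreasing as one moves away from it, so the maximum is global. This proves the claim.

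Using the claim and $S(t_i)=c_i^m$, we get
$$f(v^*)\Lambda(u)^{2m}\ge\sum_i\lambda_i\sum_a\mu_a\frac{(V_a-t_i)_+^m}{M_a^{2m}}=\sum_i\lambda_i(\varepsilon c_i)^m=f(v^*)\Big(\frac{v^*-u}{M^*}\Big)^{2m}.$$
The last equality uses tightness. Thus $\Lambda(u)\ge(v^*-u)/M^*\ge\Psi(u)$, and (4) is feasible. Time consistency and shift invariance follow as for Algorithm 1.

**Regret.** Let $Y_s(t)=\big((V_s-t)_+/(\varepsilon M_s^2)\big)^m$, so that $S=\sum_a\mu_aY_{sa}$. By (4), $Y_s(t_i)\ge S(t_i)$ for $i=0,1$.

On $[t_0,t_1]$, $Y_s^{1/m}$ is affine, and $S^{1/m}$ is convex by Minkowski's inequality. So $Y_s\ge S$ there. Below $t_0$ we have $Y_s\ge1$, and above $t_1$ we have $S\le\beta$. Hence $Y_s\ge\min\{S,1\}-\beta$ everywhere.

At a complete response, $Y_s(t)\ge\mathbf 1\{r(s)\ge t+\varepsilon\}$. Induction on the remaining length $h$ gives
$$Y_s(t)\ge\mu_s(r_s\ge t+\varepsilon)-h\beta.$$

At the root, $t=V$ gives $\mu(\hat r\ge V+\varepsilon)\le H\beta$. By Cauchy–Schwarz,
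$$\mathbb E_{\pi^\star}\hat r\le V+\varepsilon+\sqrt{CH\beta}=V+2\varepsilon.$$
Taking $t=-\varepsilon$ gives $Y(-\varepsilon)\ge3/4$, so $\varepsilon M^2\le\frac43(1+\varepsilon)\le2$. Lemma C.2 completes the proof, since $m\lesssim\log^2(CH/\varepsilon)$. ∎

### F.2 Proof of Proposition B.2

Use uniform binary reference policies, and let $\delta=\sqrt\varepsilon$ and $b_i=4^i\delta$. Note that $8^j\delta\le1/8$. Let $r_0=1$, a reward of length zero. For $1\le i\le j$, let $r_i$ have length $iL$. It equals $r_{i-1}$ after the prefix $1^L$, and equals $1-b_i$ elsewhere.

We have $\mu(r_i\ge1-b_{i-1})\ge2^{-L}$. Lemma D.1, whose proof uses only time consistency, $C\ge4$ and the regret guarantee, gives
$$V(r_i)\ge1-b_{i-1}-\delta\ge1-b_i/2.$$
If the planner generates the prefix $1^L$ with probability $p_i$, then $V(r_i)\le1-(1-p_i)b_i$. So $p_i\ge1/2$. By time consistency, the planner's policy for $r_j$ generates $1^{jL}$ with probability at least $2^{-j}$.

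Suppose $n\le2^{jL}$. Take $\hat r=r_j$, and let $r^\star$ agree with $\hat r$ except that $r^\star(1^{jL})=0$. The error is at most $1/n$, and the planner earns at most $1-2^{-j}$. The uniform policy on strings that start with 0 has coverage 2 and earns $1-b_j$. The regret is therefore at least
$$2^{-j}-4^j\delta\ge\tfrac78\,2^{-j}>\varepsilon,$$
a contradiction. ∎
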